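\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Towards the Sharp Convergence Rate of FedMABA through Multiscale Moreau Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model trained by federated learning (FL) can serve some clients much worse than others. FedMABA counters this by adapting the aggregation weights with a bandit-style update, but its convergence theorem does not cover the fair objective that the weights are meant to optimize. For descent--ascent methods of this kind with general nonconvex losses, the best known bound on the squared stationarity measure after $T$ rounds of one stochastic step is $\OO(T^{-1/4})$. In this paper, we improve the exponent to $1/3$. With a vanishing floor on its weights, FedMABA with $N$ clients, $K$ local steps and fairness weight $\alpha$ converges on its fair objective at the rate $\OO\big((NKT)^{-1/2}+T^{-1}+\alpha T^{-1/2}+\alpha^{2/3}(KT)^{-1/3}\ln(NT)\big)$. A lower bound shows that tuning the step sizes cannot improve the exponent $1/3$. The same analysis lowers the complexity of unmodified two-timescale gradient descent ascent on nonconvex--concave problems from $\OO(\epsilon^{-8})$ to $\tilde\OO(\epsilon^{-6})$ with noise, and from $\OO(\epsilon^{-6})$ to $\tilde\OO(\epsilon^{-4})$ without it.
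\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data that stay with the clients \cite{mcmahan}. When the clients' data differ, a small average loss can hide large gaps between them. Wang et al.\ \cite{fedmaba} address this with FedMABA, which combines local SGD with an exponential update of the aggregation weights inside a Kullback--Leibler (KL) ball. Their convergence theorem \cite[Thm.~2]{fedmaba} states the rate $\OO(\frac1{\sqrt{NKT}}+\frac1T)$ for the squared gradient of a smooth loss, assuming that the adaptive weights have bounded divergence from those of FedAvg. It does not say whether the algorithm makes progress on its nonsmooth fair objective. For related descent--ascent methods that question has been studied, and the best general bound is $\OO(\epsilon^{-8})$ samples for an $\epsilon$-stationary point \cite{ljj,fess,bai}.

In this work, we determine how fast FedMABA converges on its own objective. Specifically, we:
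\begin{enumerate}
\item Prove that gradient descent approaches stationarity against any weight player with small regret on every time interval (Theorem~\ref{thm:general}). The proof chains Moreau envelopes over logarithmically many scales.
\item Deduce that plain two-timescale gradient descent ascent needs $\tilde\OO(\epsilon^{-6})$ stochastic gradients, or $\tilde\OO(\epsilon^{-4})$ exact ones, on nonconvex--concave problems (Corollary~\ref{cor:gda}). Both exponents are lower by two than those of \cite{ljj}.
\item Give a convergence rate for FedMABA, with a vanishing floor on its weights, on the fair objective and without the weight-divergence assumption (Theorem~\ref{thm:main}). It yields $\OO(\epsilon^{-4})$ rounds and $\tilde\OO(\epsilon^{-6})$ samples per client, and it reduces to the rate of \cite{fedmaba} when the fairness weight is zero.
\item Show that the sample exponent is sharp for this algorithm (Theorem~\ref{thm:lower}), and that the floor cannot be dropped in general.
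\end{enumerate}

\section{Related Work}

\textbf{Multi-armed bandit (MAB)} and mirror ascent updates for the weights of a divergence-constrained objective appear in \cite{namkoong}. BanditMTL \cite{banditmtl} applies such an update to task variance, and FedMABA adapts it to clients. We need regret bounds on all time intervals, for which we use the fixed-share step of Herbster and Warmuth \cite{hw}.

\vspace{\baselineskip}
\noindent\textbf{Fair federated learning} through worst-case client weights goes back to agnostic FL \cite{afl}. For nonconvex losses, DRFA \cite{drfa} needs $\OO(\epsilon^{-12})$ rounds and $\OO(\epsilon^{-16})$ samples per client. FESS-GDA \cite{fess} and, for a CVaR constraint, FGDRO \cite{guo} need $\OO(\epsilon^{-4})$ rounds and $\OO(\epsilon^{-8})$ samples. FESS-GDA is faster under strict complementarity and bounded iterates. The closest work is that of Bai et al.\ \cite{bai}, who combine SGD with restarted exponential weights and obtain $\OO(\epsilon^{-8}\ln^2N)$ rounds and samples per client. We follow them in treating sub-Gaussian loss noise through entropy duality.

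\vspace{\baselineskip}
\noindent\textbf{Nonconvex--concave optimization} contains these problems. Lin, Jin and Jordan \cite{ljj} prove the bounds $\OO(\epsilon^{-6})$ and $\OO(\epsilon^{-8})$ for deterministic and stochastic two-timescale gradient descent ascent (GDA). The same exponents are known for alternating updates \cite{bot}. The tightness result of \cite{mahdavinia} concerns the step sizes of that analysis, whereas we take a larger primal step. Methods built on proximal subproblems reach $\tilde\OO(\epsilon^{-6})$ stochastic gradients \cite{rafique,sapd}, and $6$ is also the exponent of the lower bound of Wu, Gu and Yang \cite{wgy} for zero-respecting methods on smooth problems. For objectives that are linear in the weights, variance-reduced prox-linear methods reach $\OO(\epsilon^{-5})$ \cite{trandinh,zx}. They need regular sample losses, evaluate each sample at two models, and solve a convex subproblem in every step.

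\vspace{\baselineskip}
\noindent To our knowledge, no exponent below $8$ was known in general for the plain stochastic descent--ascent iteration that FedMABA uses. Our contribution is to show that this iteration already attains the exponent $6$. The Moreau envelope potential is due to Davis and Drusvyatskiy \cite{dd}, and cutting time into blocks comes from \cite{ljj}. The new step bounds the movement within a block by the stationarity measure at the next finer scale, with a factor close enough to one that the bound can be iterated.

\section{Preliminaries and Metrics}

Sec.~\ref{sec:basic} fixes the FL setting, Sec.~\ref{sec:obj} recalls the fair objective, and Sec.~\ref{sec:metric} defines the stationarity measure.

\subsection{Basic Federated Learning}\label{sec:basic}
There are $N\ge2$ clients. Client $i$ has the loss $F_i(w)=\E_{\xi\sim D_i}F_i(w,\xi)$ for $w\in\R^d$. We write $F=(F_1,\dots,F_N)$ and $\bar F=\frac1N\sum_iF_i$. Training lasts $T$ rounds, and every client takes $K$ local steps in every round. All samples are drawn independently. Norms are Euclidean.

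\subsection{The Fair FL Optimization Objective}\label{sec:obj}
For $\rho>0$, let $\PP_\rho$ be the set of probability vectors $p$ with $\sum_ip_i\ln(Np_i)\le\rho$. Wang et al.\ use $\max_{p\in\PP_\rho}\langle p,F(w)\rangle$ as a surrogate for the mean loss plus a multiple of its standard deviation across clients. They mix the resulting weights with uniform ones through a parameter $\alpha\in[0,1]$. The corresponding objective is
\begin{equation}\label{eq:obj}
\Phi(w)=\max_{p\in\PP_\rho}f(w,p),\qquad f(w,p)=\sum_{i=1}^N\pi_i(p)F_i(w),\qquad \pi_i(p)=\alpha p_i+\frac{1-\alpha}N .
\end{equation}
For $\alpha=1$ this is the min--max objective of \cite{fedmaba}. If also $\rho\ge\ln N$, it is the loss of the worst client. We assume throughout that $\Phi(w^0)-\inf\Phi\le\Delta_\Phi<\infty$.

\subsection{Stationarity via the Moreau Envelope}\label{sec:metric}
A function is $\ell$-weakly convex if adding $\frac\ell2\|\cdot\|^2$ makes it convex. For such a $\Phi$ and $0<\lambda<1/\ell$, the Moreau envelope is
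\[
\Phi_\lambda(w)=\min_z\Big\{\Phi(z)+\frac1{2\lambda}\|z-w\|^2\Big\}.
\]
The minimizer $\prox_\lambda(w)$ is unique, $\Phi_\lambda$ is continuously differentiable, and $\nabla\Phi_\lambda(w)=(w-\prox_\lambda(w))/\lambda$ is a subgradient of $\Phi$ at $\prox_\lambda(w)$ \cite{dd}. If the $F_i$ are $L$-smooth, then \eqref{eq:obj} is $L$-weakly convex.

\begin{definition}[Stationarity of the Fair Objective]
Let $\G(w)=\|\nabla\Phi_{1/(4L)}(w)\|$. A model $w$ is $\epsilon$-stationary if $\G(w)\le\epsilon$.
\end{definition}

\begin{remark}
This is the criterion of \cite{ljj,fess,bai}. Those papers take the parameter $1/(2L)$, which changes $\G$ by a factor of at most two.
\end{remark}

\section{FedMABA: Multiscale Convergence Analysis}

This section states the algorithm and the results. All proofs are in the appendices.

\subsection{Faster Convergence via Interval Regret}
In this subsection $\PP$ is any compact convex set, and $f:\R^d\times\PP\to\R$ is any continuous function that is $\ell$-weakly convex in $w$ and concave in $p$. We put $\Phi=\max_{p\in\PP}f(\cdot,p)$.

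\begin{definition}[Descent against a Low-Regret Player]\label{def:descent}
Let $w^0$ be deterministic, and let $w^1,\dots,w^T$ be square integrable and adapted to a filtration $(\mathcal F_t)$. Given numbers $\eta>0$, $R\ge0$ and $r_t\ge0$, we call $(w^t)$ an $(\eta,R,r)$-descent sequence if there are integrable random variables $v_t$ such that
\begin{align}
\E\|w^{t+1}-u\|^2&\le(1+\eta\ell)\,\E\|w^t-u\|^2+2\eta\,\E[\Phi(u)-v_t],\label{eq:C1}\\
\E\max_{q\in\PP}\sum_{t\in I}\big(f(w^t,q)-v_t\big)&\le R+\sum_{t\in I}r_t .\label{eq:C2}
\end{align}
Here \eqref{eq:C1} is required for all $t<T$ and all square integrable $\mathcal F_t$-measurable $u$, and \eqref{eq:C2} for all intervals $I\subseteq\{0,\dots,T-1\}$.
\end{definition}

In the applications, $v_t$ is the payoff of the weight player in round $t$, less a discretization error.

\begin{theorem}[Stationarity via Interval Regret]\label{thm:general}
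There is an absolute constant $C$ such that every $(\eta,R,r)$-descent sequence with $\eta\ell\le1/24$ satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla\Phi_{1/(2\ell)}(w^t)\|^2\le C\Big[\frac{\Delta_\Phi}{\eta T}+\ell\bar r+\eta\ell\bar G^2+\ell R\Big(\frac1T+\eta\ell\ln^2\frac1{\eta\ell}\Big)\Big],
\]
where $\bar r=\frac1T\sum_{t<T}r_t$ and $\bar G^2=\frac1T\sum_{t<T}\E\dist(0,\partial\Phi(w^t))^2$.
\end{theorem}

\begin{corollary}[Two-Timescale GDA]\label{cor:gda}
Suppose that $f$ is jointly $\ell$-smooth and $G$-Lipschitz in $w$, and that $\PP$ has diameter at most $D$. Let
\[
w^{t+1}=w^t-\eta g_w^t,\qquad p^{t+1}=\operatorname{Proj}_\PP(p^t+\eta_pg_p^t),
\]
where $g_w^t,g_p^t$ are conditionally unbiased estimates of the partial gradients at $(w^t,p^t)$ with variance at most $\sigma^2$. Put $\Delta_0=\Phi(w^0)-f(w^0,p^0)$. If $\eta\ell\le1/24$ and $\eta_p\ell\le1/2$, then
\[
\frac1T\sum_{t<T}\E\|\nabla\Phi_{1/(2\ell)}(w^t)\|^2\le C\Big[\frac{\Delta_\Phi}{\eta T}+\frac{\ell\Delta_0}T+\eta\ell(G^2+\sigma^2)+\eta_p\ell\sigma^2+\frac{\ell D^2}{\eta_p}\Big(\frac1T+\eta\ell\ln^2\frac1{\eta\ell}\Big)\Big].
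\]
Hence the left side is at most $\epsilon^2$ for suitable $\eta_p\asymp\epsilon^2$, $\eta\asymp\epsilon^4/\ln^2(1/\epsilon)$ and $T=\OO(\epsilon^{-6}\ln^2(1/\epsilon))$. If $\sigma=0$, one can take $\eta_p=1/(2\ell)$, $\eta\asymp\epsilon^2/\ln^2(1/\epsilon)$ and $T=\OO(\epsilon^{-4}\ln^2(1/\epsilon))$.
\end{corollary}

\begin{remark}
The algorithm and the assumptions of Corollary~\ref{cor:gda} are those of \cite{ljj}. That analysis bounds the movement within a block by the sum of the step lengths, which leaves an error of order $\sqrt{\eta/\eta_p}$. Theorem~\ref{thm:general} reduces it to $\eta/\eta_p$, up to logarithms.
\end{remark}

\subsection{Fair Allocation and Aggregation}

\begin{algorithm}[t]
\caption{FedMABA \cite{fedmaba} with a fixed-share step}\label{alg}
\textbf{Input}: step sizes $\eta_s$ (server), $\eta_c$ (clients) and $\eta_b$ (weights); $T$, $K$, $\alpha$, $\rho$.\\
\textbf{Initialize}: $w^0$, $p^0=\mathbf 1/N$, $\beta=1/(T+1)$.
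\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\FOR{each client $i$, in parallel}
\STATE Let $\hat F_i^t$ be the mean of $F_i(w^t,\xi)$ over $K$ fresh samples.
\STATE From $w_{i,0}^t=w^t$, take the steps $w_{i,k+1}^t=w_{i,k}^t-\eta_cg_{i,k}^t$ for $k<K$, with fresh stochastic gradients $g_{i,k}^t$.
\STATE Send $\hat F_i^t$ and $\Delta_i^t=w_{i,K}^t-w^t$ to the server.
\ENDFOR
\STATE Share: $\tilde p^t=(1-\beta)p^t+\beta\mathbf 1/N$.
\STATE Allocate: compute $p^{t+1}$ by \eqref{eq:dual}.
\STATE Aggregate: $w^{t+1}=w^t+\eta_s\sum_i\pi_i(p^{t+1})\Delta_i^t$.
\ENDFOR
\end{algorithmic}
\textbf{Output}: $w^t$ for a uniformly random $t<T$.
\end{algorithm}

Algorithm~\ref{alg} updates the weights by
\begin{equation}\label{eq:dual}
p^{t+1}=\operatorname*{arg\,max}_{p\in\PP_\rho}\big\{\eta_b\langle p,\hat F^t\rangle-\KL(p\|\tilde p^t)\big\}.
\end{equation}
Explicitly, $p_i^{t+1}\propto(\tilde p_i^te^{\eta_b\hat F_i^t})^{1/(1+\lambda^*)}$, where $\lambda^*\ge0$ is the least value that makes this vector feasible. With $\tilde p^t=p^t$ this is the allocation rule of \cite{banditmtl,fedmaba}. We take full participation and evaluate the loss reports at the broadcast model. The only added step is the share, whose total weight over the whole run is less than one. Remark~\ref{rem:share} explains why it is there.

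\subsection{Convergence Analysis of FedMABA}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
Stochastic gradients are unbiased with variance at most $\sigma^2$. For all $i$, $w$ and $s\in\R$, we have $\E\exp\big(s(F_i(w,\xi)-F_i(w))\big)\le\exp(s^2\sigma_0^2/2)$.
\end{assumption}

\begin{assumption}[Dissimilarity]\label{as:dis}
For all $i,j,w$ and $p\in\PP_\rho$, we have $\|\nabla F_i(w)-\nabla F_j(w)\|\le A+\gamma\|\nabla_wf(w,p)\|$.
\end{assumption}

These correspond to conditions (1)--(3) of \cite{fedmaba}. Their third condition is described only in words, and we use a version that is uniform over clients. The condition on the loss noise follows from their bounded-loss assumption by Hoeffding's lemma. We do not use their fourth condition, on the divergence of the weights. Losses and gradients may be unbounded.

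\begin{theorem}[Convergence of FedMABA on the Fair Objective]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:dis} hold, and put
\[
\eta=\eta_s\eta_cK,\qquad\theta=\eta_cKL,\qquad\Lambda=1+\ln\big(N^2(T+1)\big),\qquad\Sigma^2=\alpha^2A^2+\Big(\frac1N+\alpha^2\Big)\frac{\sigma^2}K .
\]
There are absolute constants $c,C>0$ such that, if $(1+\gamma)^2(\eta L+\theta^2)\le c$, then for all $\rho,\eta_b>0$ Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t<T}\E\,\G(w^t)^2\le C\Big[\frac{\Delta_\Phi}{\eta T}+\eta L\Sigma^2+\theta^2\Big(A^2+\frac{\sigma^2}K\Big)+\frac{\alpha L\eta_b\sigma_0^2}K+\frac{\alpha L\Lambda}{\eta_b}\Big(\frac1T+\eta L\ln^2\frac1{\eta L}\Big)\Big].
\end{equation}
In particular, regard $L,\Delta_\Phi,\sigma,\sigma_0,A,\gamma$ as constants. For a small constant $c'>0$, choose
\[
\eta_c=\frac{c'}{K\sqrt T},\qquad\eta=\frac{c'}{1+\sqrt{T/(NK)}+\alpha\sqrt T+\Lambda(\alpha^2T^2/K)^{1/3}},\qquad\eta_b=\sqrt{\eta K\Lambda^3}.
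\]
Then, uniformly in $N,K,T,\alpha$ and $\rho$,
\begin{equation}\label{eq:rate}
\frac1T\sum_{t<T}\E\,\G(w^t)^2=\OO\Big(\frac1{\sqrt{NKT}}+\frac1T+\frac\alpha{\sqrt T}+\frac{\alpha^{2/3}\ln(NT)}{(KT)^{1/3}}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The first two terms of \eqref{eq:rate} are the rate of \cite{fedmaba}, and the last two are the cost of learning the weights. For the worst-client objective and $K=1$, the bound is $\OO(T^{-1/3}\ln(NT))$. The bound of \cite{bai}, which also assumes bounded gradients, is $\OO(T^{-1/4}\sqrt{\ln N})$. Taking $T\asymp\epsilon^{-4}$ and $K\asymp\epsilon^{-2}\Lambda^3$ gives accuracy $\epsilon$ with $\tilde\OO(\epsilon^{-6})$ samples per client.
\end{remark}

\subsection{Sharpness of the Rate}

\begin{theorem}[Lower Bound for FedMABA]\label{thm:lower}
Let $N=2$, $\alpha\in(0,1]$ and $\rho\in(0,\ln2)$. There are $c,T_0>0$, depending only on $\alpha$ and $\rho$, with the following property. Let $K\ge1$ and $T\ge T_0$, and take any positive step sizes with $\eta_s\eta_cK\le1$ and $\eta_cK\le1$. Then there is a problem with $d=1$, $L=\Delta_\Phi=A=\sigma_0=1$ and $\sigma=\gamma=0$ on which Algorithm~\ref{alg} has
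\[
\frac1T\sum_{t<T}\E\,\G(w^t)^2\ge c\,(KT)^{-1/3}.
\]
\end{theorem}

Thus, for fixed $\alpha>0$ and $K\le\sqrt T$, the bound \eqref{eq:rate} is sharp up to its logarithm. The lower bound concerns this algorithm and the average over its iterates.

\begin{remark}[The Average Loss Is Not the Right Target]\label{rem:avg}
We read the function in \cite[Thm.~2]{fedmaba} as the fixed-weight loss $\bar F$. For fixed $\alpha,\rho,\eta_b>0$, a bound on $\min_t\|\nabla\bar F(w^t)\|$ cannot tend to zero in general, with or without the share step. Appendix~\ref{app:examples} gives an example with two quadratic losses.
\end{remark}

\begin{remark}[The Share Step Is Needed]\label{rem:share}
Without the share, a client whose loss has long been low gets an exponentially small weight and is then ignored for a comparable time. Appendix~\ref{app:examples} gives fixed losses and starting points in $(0,1)$ for which the left side of \eqref{eq:rate} then stays bounded away from zero.
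\end{remark}

\section{Conclusion and Future Works}
With a vanishing floor on its weights, FedMABA finds an $\epsilon$-stationary point of its fair objective from $\tilde\OO(\epsilon^{-6})$ samples per client, and this exponent is exact for the algorithm. The argument uses only weak convexity and interval regret, so it also improves the known complexity of two-timescale GDA. We do not know whether the logarithms are necessary, or whether the term $\alpha/\sqrt T$ is sharp when $K\gg\sqrt T$. The rule of \cite{fedmaba} for partial participation is not covered by our analysis.

\appendices

\section{Proof of Theorem~\ref{thm:general}}

Write $d_\lambda(w)=\|w-\prox_\lambda(w)\|=\lambda\|\nabla\Phi_\lambda(w)\|$. We first record some standard facts.

\begin{lemma}\label{lem:prox}
Let $\lambda\le1/(2\ell)$ and $\hat w=\prox_\lambda(w)$.

(a) There is $\hat q\in\PP$ such that, for all $z$,
\[
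\Phi(\hat w)\le f(z,\hat q)+\frac1\lambda\langle z-\hat w,\hat w-w\rangle+\frac\ell2\|z-\hat w\|^2 .
\]
If $f$ is differentiable in its first argument, then also $\nabla_wf(\hat w,\hat q)=\nabla\Phi_\lambda(w)$.

(b) We have $d_\lambda(w)^2\le2\lambda(\Phi(w)-\inf\Phi)$ and $d_\lambda(w)\le2\lambda\dist(0,\partial\Phi(w))$.
\end{lemma}

\begin{proof}
(a) The function $\Psi(z,q)=f(z,q)+\|z-w\|^2/(2\lambda)$ is continuous, $(1/\lambda-\ell)$-strongly convex in $z$, and concave in $q$ on a compact convex set. So it has a saddle point, whose first component is $\hat w$. Call the second $\hat q$. Then $f(\hat w,\hat q)=\Phi(\hat w)$ and $\hat w$ minimizes $\Psi(\cdot,\hat q)$, which gives the gradient identity. Expanding $\Psi(z,\hat q)\ge\Psi(\hat w,\hat q)+\frac12(1/\lambda-\ell)\|z-\hat w\|^2$ gives the inequality.

(b) The first bound follows from $\Phi(\hat w)+d_\lambda(w)^2/(2\lambda)\le\Phi(w)$. For $g\in\partial\Phi(w)$, weak convexity gives $\langle g-(w-\hat w)/\lambda,w-\hat w\rangle\ge-\ell d_\lambda(w)^2$. Hence $\|g\|\ge(1/\lambda-\ell)d_\lambda(w)\ge d_\lambda(w)/(2\lambda)$.
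\end{proof}

Let $J\ge1$ be the largest integer with $12J2^J\eta\ell\le1$. For $0\le j\le J$ put
\[
\lambda_j=\frac{2^{-j}}{2\ell},\qquad D_j=\sum_{t<T}\E\,d_{\lambda_j}(w^t)^2 .
\]
Fix $j<J$ and write $\lambda=\lambda_j$ and $\mu=\lambda_{j+1}=\lambda/2$. Since $\mu\ge\lambda_J\ge6J\eta$, the block length $B=\lfloor\mu/(6J\eta)\rfloor$ is at least one and satisfies
\begin{equation}\label{eq:B}
\frac\mu{12J\eta}\le B\le\frac\mu{6J\eta}.
\end{equation}
We bound $D_j$ in terms of $D_{j+1}$. For an interval $I$, let $r_I=\sum_{t\in I}r_t$.

\emph{Step 1: descent at scale $\lambda$.} Apply \eqref{eq:C1} with $u=\prox_\lambda(w^t)$. We have
\[
2\lambda\Phi_\lambda(w^{t+1})\le2\lambda\Phi(u)+\|w^{t+1}-u\|^2,\qquad\Phi(u)=\Phi_\lambda(w^t)-\frac{d_\lambda(w^t)^2}{2\lambda}.
\]
Therefore
\[
2\lambda\E\Phi_\lambda(w^{t+1})\le2\lambda\E\Phi_\lambda(w^t)-\frac\eta\lambda(1-\lambda\ell)\,\E d_\lambda(w^t)^2+2\eta\,\E[\Phi_\lambda(w^t)-v_t].
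\]
Sum over $t$ and use $\inf\Phi\le\Phi_\lambda\le\Phi$ to get
\begin{equation}\label{eq:s1}
(1-\lambda\ell)D_j\le\frac{2\lambda^2\Delta_\Phi}\eta+2\lambda\sum_{t<T}\E[\Phi_\lambda(w^t)-v_t].
\end{equation}

\emph{Step 2: a block costs its variance.} Let $I$ be an interval, $\bar w$ the mean of the $w^t$ over $I$, and $W_I=\sum_{t\in I}\|w^t-\bar w\|^2$. The definition of $\Phi_\lambda$ gives
\[
2\lambda\sum_{t\in I}\Phi_\lambda(w^t)\le2\lambda|I|\Phi(\bar w)+W_I .
\]
Jensen's inequality for $f(\cdot,q)+\frac\ell2\|\cdot-\bar w\|^2$ gives $|I|\Phi(\bar w)\le\max_q\sum_{t\in I}f(w^t,q)+\frac\ell2W_I$. By \eqref{eq:C2},
\begin{equation}\label{eq:s2}
2\lambda\sum_{t\in I}\E[\Phi_\lambda(w^t)-v_t]\le(1+\lambda\ell)\,\E W_I+2\lambda(R+r_I).
\end{equation}

\emph{Step 3: the variance is controlled at scale $\mu$.} Suppose that $|I|\le B$, and let $s=\min I$. Put $\hat w=\prox_\mu(w^s)$, $e_t=\E\|w^t-\hat w\|^2$ and $e^*=\max_{t\in I}e_t$. Note that $e_s=\E d_\mu(w^s)^2$. By Lemma~\ref{lem:prox}(a), on each sample path there is a single $\hat q$ such that, for all $t$,
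\[
\Phi(\hat w)\le f(w^t,\hat q)+\frac{\|w^t-\hat w\|^2+\|w^s-\hat w\|^2}{2\mu}+\frac\ell2\|w^t-\hat w\|^2 .
\]
For $t'\in I$, sum \eqref{eq:C1} with $u=\hat w$ over $s\le t<t'$. Insert the last inequality, bound the sum involving $\hat q$ by its maximum over $\PP$, and apply \eqref{eq:C2}. This gives
\[
e_{t'}\le e_s+B\Big(2\eta\ell+\frac{2\eta}\mu\Big)e^*+2\eta(R+r_I).
\]
Since $\ell\le1/(4\mu)$, the coefficient of $e^*$ is at most $3B\eta/\mu\le1/(2J)$. Hence $e^*\le(1+1/J)(e_s+2\eta(R+r_I))$. The mean minimizes the sum of squared distances, so $\E W_I\le Be^*$. We substitute this into \eqref{eq:s2} and use $(1+\lambda\ell)(1+1/J)\le3$ and $6\eta B\le\lambda$:
\begin{equation}\label{eq:s3}
2\lambda\sum_{t\in I}\E[\Phi_\lambda(w^t)-v_t]\le(1+\lambda\ell)\Big(1+\frac1J\Big)B\,\E d_\mu(w^s)^2+3\lambda(R+r_I).
\end{equation}

\emph{Step 4: averaging over partitions.} For each residue $o$ modulo $B$, partition $\{0,\dots,T-1\}$ into intervals that start at $0$ and at the indices $t\equiv o$. Each interval has length at most $B$. Sum \eqref{eq:s3} over the partition and average over $o$. Each index $1\le t<T$ starts an interval for exactly one residue. So the average number of intervals is at most $1+T/B$, and the average of $B\sum_I\E d_\mu(w^{\min I})^2$ is at most $D_{j+1}+Bd_\mu(w^0)^2$. Lemma~\ref{lem:prox}(b) and \eqref{eq:B} give $3Bd_\mu(w^0)^2\le\lambda^2\Delta_\Phi/\eta$ and $\lambda/B\le24J\eta$. With \eqref{eq:s1}, we obtain
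\begin{equation}\label{eq:rec}
(1-\lambda_j\ell)D_j\le(1+\lambda_j\ell)\Big(1+\frac1J\Big)D_{j+1}+\frac{3\lambda_j^2\Delta_\Phi}\eta+3\lambda_j(R+T\bar r)+72J\eta RT .
\end{equation}

\emph{Step 5: chaining the scales.} Since $\lambda_j\ell=2^{-j-1}$, the product $\prod_{j<J}\frac{1+\lambda_j\ell}{1-\lambda_j\ell}(1+\frac1J)$ is bounded by an absolute constant. Iterating \eqref{eq:rec} and summing the geometric series gives
\[
D_0\le C\Big[D_J+\frac{\lambda_0^2\Delta_\Phi}\eta+\lambda_0(R+T\bar r)+J^2\eta RT\Big].
\]
By Lemma~\ref{lem:prox}(b), $D_J\le4^{1-J}\lambda_0^2T\bar G^2$. The maximality of $J$ gives $2^{-J}<24(J+1)\eta\ell$. As $(J+1)^2\eta\ell\le1$, it follows that $4^{-J}\le576\,\eta\ell$. Finally $J\le\log_2(1/(\eta\ell))$. Dividing by $\lambda_0^2T$ proves the theorem.\hfill$\square$

\section{Proof of Corollary~\ref{cor:gda}}

Let $\Gamma^2=G^2+\sigma^2$. Expanding the square and using weak convexity gives \eqref{eq:C1} with $v_t=f(w^t,p^t)-\eta\Gamma^2/2$. Also $\bar G\le G$.

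Let $\zeta^t=g_p^t-\nabla_pf(w^t,p^t)$. For every $q\in\PP$, concavity, smoothness and the projection inequality give
\begin{align*}
f(w^t,q)-f(w^t,p^{t+1})&\le\langle g_p^t-\zeta^t,q-p^{t+1}\rangle+\frac\ell2\|p^{t+1}-p^t\|^2\\
&\le\frac{\|q-p^t\|^2-\|q-p^{t+1}\|^2}{2\eta_p}-\frac{\|p^{t+1}-p^t\|^2}{4\eta_p}+\langle\zeta^t,p^{t+1}-q\rangle\\
&\le\frac{\|q-p^t\|^2-\|q-p^{t+1}\|^2}{2\eta_p}+\eta_p\|\zeta^t\|^2+\langle\zeta^t,p^t-q\rangle .
\end{align*}
On an interval of length $n$, the terms $\langle\zeta^t,p^t-p^0\rangle$ have mean zero, and
\[
\E\max_q\Big\langle\sum_t\zeta^t,p^0-q\Big\rangle\le D\sigma\sqrt n\le\frac{D^2}{2\eta_p}+\frac{n\eta_p\sigma^2}2 .
\]
So $\E\max_q\sum_t(f(w^t,q)-f(w^t,p^{t+1}))\le D^2/\eta_p+\frac32n\eta_p\sigma^2$. For $t\ge1$,
\[
f(w^t,q)-f(w^t,p^t)\le f(w^{t-1},q)-f(w^{t-1},p^t)+2G\|w^t-w^{t-1}\| ,
\]
and the last term has mean at most $2\eta\Gamma^2$. For $t=0$ the left side is at most $\Delta_0$. Thus \eqref{eq:C2} holds with $R=D^2/\eta_p$ and $r_t=\frac32\eta_p\sigma^2+\frac52\eta\Gamma^2+\Delta_0\mathbf 1\{t=0\}$. Apply Theorem~\ref{thm:general}.\hfill$\square$

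\section{Proof of Theorem~\ref{thm:main}}

We verify Definition~\ref{def:descent} with $\ell=2L$, where $\mathcal F_t$ is the history before round $t$. The gradients grow at most linearly, so the iterates are square integrable and all expectations below are finite. The letter $C$ denotes absolute constants.

\emph{Step 1: gradient bounds.} Given $w$, take $\hat w$ and $\hat q$ from Lemma~\ref{lem:prox}(a) with $\lambda=1/(4L)$. Smoothness gives $\|\nabla_wf(w,\hat q)\|\le\G(w)+L\|w-\hat w\|=\frac54\G(w)$. For all $i$ and $p\in\PP_\rho$,
\[
\nabla F_i-\nabla_wf(\cdot,\hat q)=\sum_j\pi_j(\hat q)(\nabla F_i-\nabla F_j),\qquad
\nabla_wf(\cdot,p)-\nabla_wf(\cdot,\hat q)=\alpha\sum_{i,j}p_i\hat q_j(\nabla F_i-\nabla F_j).
\]
Assumption~\ref{as:dis} at $\hat q$ therefore yields
\begin{equation}\label{eq:grad}
\|\nabla F_i(w)\|\le A+\tfrac54(1+\gamma)\G(w),\qquad\|\nabla_wf(w,p)\|\le\alpha A+\tfrac54(1+\gamma)\G(w).
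\end{equation}
Choosing $p$ to maximize $f(w,\cdot)$ shows that the second bound also holds for $\dist(0,\partial\Phi(w))$.

\emph{Step 2: the model update.} Let $\pi=\pi(p^{t+1})$, and write $w^{t+1}=w^t-\eta(h_t+b_t+\zeta_t)$ with
\[
h_t=\nabla_wf(w^t,p^{t+1}),\quad
b_t=\sum_{i,k}\frac{\pi_i}K\big(\nabla F_i(w_{i,k}^t)-\nabla F_i(w^t)\big),\quad
\zeta_t=\sum_{i,k}\frac{\pi_i}K\big(g_{i,k}^t-\nabla F_i(w_{i,k}^t)\big).
\]
Let $\E_t$ denote expectation given $\mathcal F_t$ and the reports $\hat F^t$, which together determine $\pi$. The local steps use fresh samples, so $\E_t\zeta_t=0$ and
\[
\E_t\|\zeta_t\|^2\le\|\pi\|^2\sigma^2/K\le(1/N+\alpha^2)\sigma^2/K .
\]
The drift $\delta_i=\max_{k<K}\E_t\|w_{i,k}^t-w^t\|^2$ satisfies $\delta_i\le3\eta_c^2K^2(\|\nabla F_i(w^t)\|^2+L^2\delta_i+\sigma^2/K)$. For $\theta\le1/2$ this gives $L^2\delta_i\le12\theta^2(\|\nabla F_i(w^t)\|^2+\sigma^2/K)$. By Jensen's inequality and \eqref{eq:grad},
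\[
\E_t\|b_t\|^2\le C\theta^2\big(A^2+\sigma^2/K+(1+\gamma)^2\G(w^t)^2\big).
\]
For $\mathcal F_t$-measurable $u$ we have
\begin{align*}
-2\langle h_t,w^t-u\rangle&\le2\big(\Phi(u)-f(w^t,p^{t+1})\big)+L\|w^t-u\|^2,\\
-2\langle b_t,w^t-u\rangle&\le\|b_t\|^2/L+L\|w^t-u\|^2 .
\end{align*}
Expanding $\|w^{t+1}-u\|^2$ now gives \eqref{eq:C1} with
\[
v_t=f(w^t,p^{t+1})-\varepsilon_t,\qquad\varepsilon_t=\frac1{2L}\E\|b_t\|^2+\frac\eta2\E\|h_t+b_t+\zeta_t\|^2 .
\]
Since $\eta L\le1$, the bounds above imply
\begin{equation}\label{eq:eps}
L\varepsilon_t\le C\Big[\eta L\Sigma^2+\theta^2\Big(A^2+\frac{\sigma^2}K\Big)+(1+\gamma)^2(\eta L+\theta^2)\,\E\G(w^t)^2\Big].
\end{equation}

\emph{Step 3: interval regret of the weights.} Let $\omega^t=\hat F^t-F(w^t)$ and $\nu^2=\sigma_0^2/K$, so that $\E[e^{s\omega_i^t}\mid\mathcal F_t]\le e^{s^2\nu^2/2}$. The optimality condition for \eqref{eq:dual} gives, for all $q\in\PP_\rho$,
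\[
\eta_b\langle q-p^{t+1},\hat F^t\rangle\le\KL(q\|\tilde p^t)-\KL(q\|p^{t+1})-\KL(p^{t+1}\|\tilde p^t).
\]
The Gibbs variational inequality gives $\eta_b\langle p^{t+1},\omega^t\rangle-\KL(p^{t+1}\|\tilde p^t)\le\ln\sum_i\tilde p_i^te^{\eta_b\omega_i^t}$. Hence
\begin{equation}\label{eq:reg}
\eta_b\langle q-p^{t+1},F(w^t)\rangle\le\big[\KL(q\|\tilde p^t)-\KL(q\|p^{t+1})\big]+\ln\sum_i\tilde p_i^te^{\eta_b\omega_i^t}-\eta_b\langle q,\omega^t\rangle .
\end{equation}
We sum \eqref{eq:reg} over an interval $I$ and bound the three terms in turn. The share step ensures that
\[
\KL(q\|\tilde p^t)\le\ln(N(T+1)),\qquad\KL(q\|\tilde p^t)\le\KL(q\|p^t)+\ln(1+1/T).
\]
So the brackets sum to at most $\ln(N(T+1))+1$ for every $q$. Each middle term has mean at most $\eta_b^2\nu^2/2$ by Jensen's inequality. For the last terms,
\[
\E\max_q\Big(-\eta_b\sum_{t\in I}\langle q,\omega^t\rangle\Big)\le\ln\sum_i\E\exp\Big(-\eta_b\sum_{t\in I}\omega_i^t\Big)\le\ln N+\frac{|I|\eta_b^2\nu^2}2 .
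\]
Since $f(w^t,q)-f(w^t,p^{t+1})=\alpha\langle q-p^{t+1},F(w^t)\rangle$, condition \eqref{eq:C2} holds with
\[
R=\alpha\Lambda/\eta_b,\qquad r_t=\varepsilon_t+\alpha\eta_b\sigma_0^2/K .
\]

\emph{Step 4: conclusion.} Apply Theorem~\ref{thm:general}, bounding $\bar r$ by \eqref{eq:eps} and $\bar G$ by \eqref{eq:grad}. The result is \eqref{eq:main} with the extra term $C(1+\gamma)^2(\eta L+\theta^2)\frac1T\sum_t\E\G(w^t)^2$ on the right. For small $c$ this term is at most half of the left side, which proves \eqref{eq:main}.

For the stated step sizes, $1/(\eta T)$ has the order of the right side of \eqref{eq:rate}. Moreover $\eta\Sigma^2=\OO(\alpha/\sqrt T+1/\sqrt{NKT})$ and $\theta^2=\OO(1/T)$. Since $1/\eta=\OO(T\Lambda)$, we have $1/T=\OO(\eta\Lambda)$ and $\ln(1/(\eta L))=\OO(\Lambda)$. The last two terms of \eqref{eq:main} are therefore $\OO(\alpha\sqrt{\eta\Lambda^3/K})=\OO(\alpha^{2/3}\Lambda(KT)^{-1/3})$. This proves \eqref{eq:rate}.\hfill$\square$

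\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All constants in this appendix depend only on $\alpha$ and $\rho$. Parametrize the weights by $y=\frac12\ln(p_1/p_2)$, so that $p_1-p_2=\tanh y$. Then $\PP_\rho=\{|y|\le Y\}$ for some $Y\in(0,\infty)$. Put $\kappa=\alpha\tanh Y$. We write $x$ for the model and use losses of the form $F_1=U+H$, $F_2=U-H$. For these,
\[
\Phi=U+\kappa|H|,\qquad\nabla_wf=U'+\alpha\tanh(y)H' .
\]
Let $\clip_Y$ be the projection onto $[-Y,Y]$. The weights start at $y^0=0$ and follow
\begin{equation}\label{eq:y}
y^{t+1}=\clip_Y\Big(S(y^t)+\frac{\eta_b}2(\hat F_1^t-\hat F_2^t)\Big),\qquad S(y)=\operatorname{artanh}\big((1-\beta)\tanh y\big).
\end{equation}
On $[-Y,Y]$, the value $S(y)$ lies between $0$ and $y$, and $|S(y)-y|\le C|y|/T$.

Put $\epsilon=(KT)^{-1/6}$ and $a=c_0\epsilon$. The constant $c_0$ is chosen small after the other auxiliary constants, and $T_0$ is chosen large last. In particular $\epsilon\le T_0^{-1/6}$ is small. The following three cases cover all step sizes.

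\subsection{The Model Is Slow: $\eta T\epsilon^2\le1$}
Take $H=0$, $U(x)=\epsilon^2x^2/4$, $x^0=1/\epsilon$ and exact oracles. The initial gap is $1/4$. Each round multiplies $x$ by a factor in $[1-\eta\epsilon^2/2,1]$. So $x^t\ge1/(2\epsilon)$ and $\G(x^t)\ge\epsilon/5$ for all $t<T$.

\subsection{The Weights Are Slow: $\eta_b\epsilon^2\le\eta$}
Here we make the iterates cycle. Define
\[
b=\sqrt{\alpha\eta/\eta_b},\qquad\delta=a/b,\qquad\vartheta=\alpha\delta,\qquad h=\eta\vartheta=\eta_bab,\qquad\varrho=\tfrac12\tanh Y .
\]
Then $\delta\le c_0/\sqrt\alpha$ and $h\le\vartheta\le c_0$. Take exact oracles, $x^0=a$, and
\[
H(x)=ax,\qquad U(0)=0,\qquad U'(x)=-\vartheta b\clip_\varrho(x/b).
\]
The losses are $\vartheta$-smooth, their derivatives differ by $2a$, and $|U'|\le\kappa a/2$. So $\Phi\ge0$, $\Phi(x^0)\le a^2$, and $|\Phi'(x)|\ge\kappa a/2$ for $x\ne0$. Distinguishing whether or not the proximal point is zero, we get
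\begin{equation}\label{eq:Glow}
\G(x)\ge\min\{\kappa a/2,\,4|x|\}.
\end{equation}
Put $X=x/b$ and $Z=(X,y)$, so that $Z^0=(\delta,0)$. By \eqref{eq:Glow}, it suffices to show that $|X^t|\ge c\delta$ in a constant fraction of the rounds.

We have $y^{t+1}=\clip_Y(S(y^t)+hX^t)$. Local gradients are at most $2a$ in size. So local iterates move $X$ by at most $2\delta\le\varrho/2$, and $|X^{t+1}-X^t|\le2h/\alpha$. If $|X^t|\le\varrho/2$, the local iterates stay where $U$ is quadratic, and
\begin{equation}\label{eq:X}
X^{t+1}=X^t+h'(X^t-\tanh y^{t+1}),\qquad h'=\eta_s\big((1+\eta_c\vartheta)^K-1\big)\in[h,(1+c_0)h].
\end{equation}
Consequently, in every state,
\begin{equation}\label{eq:steps}
|X^{t+1}-X^t|\le Ch\|Z^t\|,\qquad\|Z^{t+1}\|\le(1+Ch)\|Z^t\|,\qquad\|Z^{t+1}-Z^t\|\le C(h+1/T)\|Z^t\| .
\end{equation}

\emph{The state stays away from zero.} Let $r_0$ be a small constant. If $\|Z^t\|\le r_0$, the clip is inactive, and
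\[
Z^{t+1}=Z^t+h\,(X^t-y^t,\,X^t)+e^t,\qquad\|e^t\|\le C\big(h(c_0+r_0^2)+1/T\big)\|Z^t\| .
\]
The positive definite form $Q(Z)=X^2-Xy+y^2$ satisfies $\langle\nabla Q(Z),(X-y,X)\rangle=Q(Z)$. By convexity of $Q$, for small $r_0$ and $c_0$ we get $Q(Z^{t+1})\ge(1-C/T)Q(Z^t)$. If instead $\|Z^t\|>r_0$, then \eqref{eq:steps} gives $\|Z^{t+1}\|\ge r_0/2\ge\delta$. Starting from time zero or from the last entry into the ball, we conclude that $\|Z^t\|\ge c\delta$ for all $t\le T$.

\emph{The first coordinate is often large.} Let $c_1$ be a small constant. If $hT\le c_1$, the first two bounds in \eqref{eq:steps} give $X^t\ge\delta/2$ for all $t\le T$, and we are done.

Otherwise, fix a small constant $c_2$. Cut time into windows of $n=\lfloor c_3/h\rfloor$ rounds, where $c_3$ is small relative to $c_1c_2$. For small $c_0$ we have $8\le n\le T$, so the complete windows cover at least half of the rounds. Also $n(h+1/T)\le c_3(1+1/c_1)$. By \eqref{eq:steps}, $\|Z^t-Z^s\|\le\frac{c_2}2\|Z^s\|$ throughout a window that starts at $s$.

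If $|X^s|\ge c_2\|Z^s\|$, then $|X^t|\ge\frac{c_2}2\|Z^s\|\ge c\delta$ in the whole window. If not, then $\|Z^s\|\le2Y$. Within the window we then have $|X^t|\le2c_2\|Z^s\|\le\varrho/2$, while $y^t$ keeps its sign and $|y^t|\ge\|Z^s\|/2$. Recall that $|\tanh y|\ge|y|\tanh(Y)/Y$ on $[-Y,Y]$. For small $c_2$, \eqref{eq:X} shows that every step in the window moves $X$ in the same direction by at least $ch\|Z^s\|$. So at least half of its rounds have $|X^t|\ge cnh\|Z^s\|/8$, which is at least a constant multiple of $\delta$.

\subsection{The Weights Are Noisy: $\eta T\epsilon^2>1$ and $\eta_b\epsilon^2>\eta$}
Take $U(x)=x^2/2$, $H(x)=a(x+2a)$, $x^0=0$, and $F_i(x,\xi)=F_i(x)+\xi$ with $\xi$ standard normal. Gradients are exact, $\Phi\ge0$ and $\Phi(x^0)\le2a^2$. With $m_t=\alpha\tanh y^t\in[-\kappa,\kappa]$,
\begin{equation}\label{eq:quad}
x^{t+1}=(1-\eta')x^t-\eta'am_{t+1},\qquad\eta'=\eta_s\big(1-(1-\eta_c)^K\big)\in[\eta/2,\eta].
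\end{equation}
Thus $|x^t|\le\kappa a$. On this interval $0<H\le3a^2$ and $\G(x)=\frac45(x+\kappa a)$. Summing \eqref{eq:quad} and using $\eta'T\ge1/(2\epsilon^2)$ gives
\[
\frac1T\sum_{t<T}(x^t+\kappa a)\ge\frac aT\sum_{t=1}^T(\kappa-m_t)-2\kappa a\epsilon^2 .
\]
We have $\kappa-m_t\ge c(Y-y^t)$. By Jensen's inequality it therefore suffices to prove
\begin{equation}\label{eq:occ}
\frac1T\sum_{t=1}^T\E(Y-y^t)\ge c .
\end{equation}

The increment added to $S(y^t)$ in \eqref{eq:y} is $\eta_bH(x^t)+\tau\mathcal N_t$, where $\tau^2=\eta_b^2/(2K)$ and the $\mathcal N_t$ are independent standard normals. The case conditions, $\eta\le1$ and $KT\epsilon^6=1$ imply $\eta_b>K\epsilon^2$ and $K\epsilon^4<1$. Hence
\begin{equation}\label{eq:drift}
0\le\eta_bH(x^t)\le6c_0^2\min\{\tau,\tau^2\},\qquad1/T\le2\epsilon^2\tau^2 .
\end{equation}
Let $\tau_0\le Y$ be a small constant. If $\tau\ge\tau_0$, then $\mathcal N_t\le-2$ implies $y^{t+1}\le Y-\tau_0$, and \eqref{eq:occ} follows.

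Suppose that $\tau<\tau_0$. Let $\varphi(y)=-\sin\big(\frac\pi{2Y}\clip_Y(y)\big)$. This function has a bounded Lipschitz derivative. It is convex on $[0,\infty)$, and $\varphi''\ge c$ on $(Y/4,Y)$. So the second difference $\varphi(y+u)+\varphi(y-u)-2\varphi(y)$ is always at least $-Cu^2$, and it is at least $cu^2/2$ when $Y/2\le y\le Y$ and $|u|\le Y/4$. For small $\tau_0$, averaging over $u=\tau\mathcal N_t$ gives
\[
\E\varphi(y+\tau\mathcal N_t)-\varphi(y)\ge\tau^2\big(c_4-C\,\mathbf 1\{y<Y/2\}\big)\qquad(|y|\le Y)
\]
with a constant $c_4>0$. The clip in \eqref{eq:y} does not change $\varphi$. By \eqref{eq:drift}, the share and the term $\eta_bH(x^t)$ change it by at most $C(c_0^2+\epsilon^2)\tau^2\le c_4\tau^2/2$. Summing over $t<T$ and using $|\varphi|\le1$, we obtain
\[
\frac{c_4}2-\frac CT\sum_{t<T}\Pr(y^t<Y/2)\le\frac2{T\tau^2}\le4\epsilon^2 .
\]
For large $T_0$ this implies \eqref{eq:occ}, and the proof is complete.\hfill$\square$

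\section{Examples for Remarks~\ref{rem:avg} and~\ref{rem:share}}\label{app:examples}

\emph{Remark~\ref{rem:avg}.} In the setting of Appendix~\ref{app:lower}, take $U(x)=x^2/2$, $H(x)=x+2$, $x^0=-1$ and exact oracles. Then \eqref{eq:quad} holds with $a=1$, so $x^t\ge-1$ and $H(x^t)\ge1$. By \eqref{eq:y}, with or without the share, $y^t\ge\min\{Y,\eta_b\}$ for all $t\ge1$. Induction in \eqref{eq:quad} gives $\bar F'(x^t)=x^t\le-\alpha\tanh\min\{Y,\eta_b\}$ for all $t$.

\emph{Remark~\ref{rem:share}.} Take $N=2$, $\alpha=K=1$, $\rho\ge\ln2$, $\beta=0$, $\eta\le1$ and exact oracles. Suppose that $\eta T\to\infty$ and $\eta_bT\to\infty$, as holds for the step sizes of Theorem~\ref{thm:main}. Let $F_1(x)=\cos x$ and $F_2(x)=\cos x+\chi(x)$, where $\chi$ is smooth and nondecreasing, equals $-1$ for $x\le1$, and equals $x-2$ for $x\ge2$. The update is
\[
x^{t+1}=x^t+\eta\big(\sin x^t-p_2^{t+1}\chi'(x^t)\big).
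\]
The map $x\mapsto x+\eta\sin x$ is an increasing bijection of $[0,\pi]$, so we can choose $x^0\in(0,1)$ with $x^{\lfloor T/2\rfloor}=1$. At that time $\ln(p_1/p_2)=\eta_b\lfloor T/2\rfloor$. Since $\chi\le2$ on $[1,\pi]$, induction shows for large $T$ that $p_2\le e^{-\eta_bT/5}=o(1)$ and $x\in[1,\pi]$ during the next $\lfloor T/8\rfloor$ rounds. In those rounds the iterate enters any fixed neighborhood of $\pi$ after $\OO(1/\eta)=o(T)$ steps and remains there. Near $\pi$ we have $\Phi=F_2$, and $F_2'(\pi)=1$. So $\G(\pi)>0$, and by continuity of $\G$ the average of $\G(x^t)^2$ stays bounded away from zero.

\end{document}
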